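# Privacy Costs No Iterations: Optimal Private Convex Optimization via Exact Second-Order Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, a convex function with Lipschitz Hessian can be minimized to accuracy $\alpha$ in $\Theta(\alpha^{-2/7})$ second-order iterations, against $\Theta(\alpha^{-1/2})$ first-order ones. We show that this speed-up survives in full when every iterate must be differentially private and the excess loss must be minimax optimal. Our algorithm reaches the optimal excess loss $\alpha$ with $O(\alpha^{-2/7})$ second-order oracle calls, and with $O(\alpha^{-2/(3p+1)})$ calls of any fixed order $p$. Neither bound has an extra logarithmic or dimension factor, and the algorithm is given no smoothness constant, step size or iteration count. The key fact is that Hessians of any rank can be used without adding noise to them, which we prove by removing the rank-one assumption from objective perturbation. We also match the non-private iteration counts for strongly convex losses and, up to logarithms, for logistic regression.

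## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be a sensitive dataset and let $\mathcal W\subset\mathbb R^d$ be a convex set of diameter $D$. The task is to privately minimize $\ell(w)=\frac1n\sum_i f(w,z_i)$ over $\mathcal W$, where each $f(\cdot,z)$ is convex and $L_0$-Lipschitz. Under $\rho$-zero-concentrated differential privacy (zCDP), the best possible excess loss has order $\alpha= L_0D\sqrt d/(n\sqrt\rho)$ [BST14, BS16].

Noisy gradient descent attains this loss and protects its whole trajectory. Checkpoints can therefore be published, and no secret state is carried between iterations. It is slow, however. Even with acceleration it takes $\sqrt{L_1D^2/\alpha}$ iterations on $L_1$-smooth losses.

Ganesh, Haghifam, Steinke and Thakurta [GHST23] asked whether curvature can shorten such a private trajectory at no cost in accuracy, and how the Hessian should be privatized. They gave a private cubic Newton method for strongly convex losses and left the convex case open. Without privacy, the optimal count for an $L_2$-Lipschitz Hessian is $(L_2D^3/\alpha)^{2/7}$ [MS13, ASS19, KG22, CHJJS22]. *Can a method with private iterates be this fast and still have optimal excess loss?* We show that it can.

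### 1.1 Second-Order Information Needs No Noise

Earlier private Newton methods add noise to the Hessian [ABL23] or isotropic noise to the step [GHST23]. The first costs a factor of $\sqrt d$ when individual Hessians have full rank. The second pushes the iterate into directions of high curvature, where the gradient becomes too large for the analysis of accelerated methods.

We perturb only the linear term of a regularized local model and release its minimizer. The covariance of the resulting noise depends on the data. Theorem 4.1 shows that the release is private nevertheless, because the two large terms in its privacy loss cancel.

### 1.2 Provably Optimal Algorithms

We use this release inside an accelerated trust-region method. The method enlarges its step while the error of the model is below the privacy noise, and shrinks it otherwise. Each step spends privacy budget in proportion to its size, so the number of steps need not be known in advance.

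| Loss | Oracle calls in [GHST23] | Oracle calls here |
|---|---|---|
| Convex, Lipschitz Hessian | $(L_1D^2/\alpha)^{1/2}$ | $(L_2D^3/\alpha)^{2/7}$ |
| Convex, Lipschitz $p$-th derivative | $(L_1D^2/\alpha)^{1/2}$ | $(L_pD^{p+1}/\alpha)^{2/(3p+1)}$ |
| $\mu$-strongly convex | $(L_2^2L_0D/\mu^3)^{1/4}+\log\log n$ | $(L_2D/\mu)^{2/7}+\log\log n$ |
| Logistic, excess loss $O(\alpha)$ | $D/\sqrt\alpha$ | $(1+D)^{2/3}\log^{7/3}n$ |

The first three entries of the last column omit an additive term $1+(L_1D/L_0)^{2/3}$, which does not depend on $n$, $d$ or $\rho$. In the strongly convex case we also improve the excess loss to the optimal $O(L_0^2d/(\mu n^2\rho))$.

## 2 Related Work

The closest work is [GHST23], with which we compare in Remarks 5.4 and 6.2. Menart and Nikolov [MN25] study the gradient complexity of methods with private oracles. Carmon et al. [CJJ+23] combine ball acceleration with privacy for non-smooth losses and count stochastic gradients.

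If only the final output has to be private, one can solve regularized problems to high accuracy by any non-private method and perturb their solutions [FKT20]. That approach inherits the non-private complexity up to logarithms, but it leaves the query points unprotected. Like [GHST23], we require all of them to be private.

Objective perturbation is due to [CMS11, KST12]. Its sharp analyses assume rank-one Hessians or generalized linear losses [BFTT19, RKW23], and the treatment of general smooth losses in [AKST23] pays further factors of the dimension. Recent variants perturb the quadratic term [CC26] or stop the solver early [WA26]. Our proof uses the finite-dimensional case of Ramer's change of variables for Gaussian measures [Ram74].

Our outer loop follows Monteiro and Svaiter [MS13], with the momentum damping of [CHJJS22] and an extragradient step as in [AKC22]. Agafonov et al. [AAK+26] recently used this combination to obtain an optimal stochastic second-order method when $L_2$ is known. That work does not concern privacy; see Remark 5.4.

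## 3 Preliminaries

Norms are Euclidean or the induced operator norms. The set $\mathcal W$ is compact and convex, $\Pi$ is the projection onto it, $w^\star$ minimizes $\ell$ over it, and $\ell^\star=\ell(w^\star)$.

Fix an integer $p\ge2$. Throughout, every $f(\cdot,z)$ is convex and $p$ times continuously differentiable on an open convex set containing $\mathcal W$, and $\|\nabla f\|\le L_0$ on $\mathcal W$. We write $f_i=f(\cdot,z_i)$. A loss is *$L_1$-smooth* if $\|\nabla^2f\|\le L_1$ on $\mathcal W$. For $\nu\in[0,1]$, it is *$(\nu,H)$-Hölder* if
$$\|\nabla^pf(w)-\nabla^pf(w')\|\le H\|w-w'\|^\nu\qquad(w,w'\in\mathcal W).$$
When $\nu=1$ we write $L_p$ for $H$.

An *oracle call* at $w\in\mathcal W$ returns the derivatives of the $f_i$ at $w$ up to order $p$. As is usual for objective perturbation, we assume that explicit convex subproblems are solved exactly.

**Definition 3.1** ([BS16]). An algorithm is $\rho$-zCDP if, on any two datasets that differ by replacing one record, its output laws have Rényi divergence $\mathrm D_\omega\le\omega\rho$ for every order $\omega>1$. It has *$\rho$-private iterates* if its query points and its output are jointly $\rho$-zCDP.

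Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $G$ is $G^2/(2\sigma^2)$-zCDP [BS16]. We also use fully adaptive composition [FZ21]: if step $t$ is $\rho_t$-zCDP, where $\rho_t$ is determined by earlier outputs and $\sum_t\rho_t\le\rho$ always, then the transcript is $\rho$-zCDP.

We assume $\rho\le1$. For a failure probability $\beta\in(0,1)$, set
$$k=d+\log(4/\beta),\qquad \alpha=\frac{L_0D\sqrt k}{n\sqrt\rho}.$$
For constant $\beta$ and $\alpha\le L_0D$, excess loss $\Omega(\alpha)$ is unavoidable even for linear losses [BST14, BS16].

## 4 Privacy of a Newton Step with an Exact Hessian

In the following theorem, $J$ is the objective on one dataset, including any constraint, and $J+h$ is the objective on a neighboring dataset.

**Theorem 4.1.** *Let $J:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper and closed, with domain $\mathcal K$. Let $h$ be continuously differentiable near the closure of $\mathcal K$. Suppose that $J$ and $J+h$ are $\lambda$-strongly convex, that $\|\nabla h\|\le G$ on $\mathcal K$, and that $\nabla h$ is $\Lambda$-Lipschitz on $\mathcal K$ with $\Lambda\le\lambda/4$. Let $P$ and $P'$ be the laws of the minimizers of $J+\langle\xi,\cdot\rangle$ and $J+h+\langle\xi,\cdot\rangle$, where $\xi\sim\mathcal N(0,\sigma^2I_d)$. Then, for every $\omega>1$,*
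$$\max\{\mathrm D_\omega(P\|P'),\mathrm D_\omega(P'\|P)\}\le\omega\Big(\frac G\sigma+\frac{2\sqrt d\,\Lambda}\lambda\Big)^2 .$$

**Remark 4.2.** The privacy loss contains a Gaussian term that can have size $\sqrt d\,G/\sigma$ and a log-determinant that can have size $d\Lambda/\lambda$. Bounding them separately loses a factor of $\sqrt d$. The proof in Appendix A keeps them together.

**Remark 4.3** (Objective perturbation at full rank). For $L_1$-smooth losses and $w_0\in\mathcal W$, minimize $\ell(w)+\frac\lambda2\|w-w_0\|^2+\langle\xi,w\rangle$ over $\mathcal W$, with $\sigma=4L_0/(n\sqrt\rho)$ and $\lambda=4L_1\sqrt d/(n\sqrt\rho)$. Here $G=2L_0/n$ and $\Lambda=L_1/n$, so the minimizer is $\rho$-zCDP. Its excess loss is at most $\lambda D^2/2+D\|\xi\|$, which has mean $O\big((L_0D+L_1D^2)\sqrt d/(n\sqrt\rho)\big)$. Thus objective perturbation has the optimal dependence on $n$, $d$ and $\rho$ with no rank assumption.

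## 5 Optimal Algorithm for the Class of Convex Functions

### 5.1 Algorithm Description

We divide distances by $D$ and losses by $\alpha$. In these units,
$$D=\alpha=1,\qquad L_0=n\sqrt{\rho/k}.$$
The algorithm keeps a solution $x$, a momentum point $v$ and a weight $A$. A single number $b_t$ sets the step size, the trust region and the share of the privacy budget spent in iteration $t$.

**Algorithm 1: Private accelerated trust-region method**

*Input:* $S$, $\rho$, $\beta$, and a point $x\in\mathcal W$. Set $v=x$, $A=0$, $b_1=1/8$ and $\sigma=16/\sqrt k$.

For $t=1,2,\dots$, as long as $b_1+\dots+b_t\le1$, put $b=b_t$, draw independent $\xi,\xi'\sim\mathcal N(0,\sigma^2I_d)$ and $\zeta\sim\mathcal N(0,\sigma^2)$, and do the following.

1. Let $a>0$ solve $a\tau^p=b^{p+1}$, where $\tau=a/(A+a)$. Define
$$w(u)=(1-\tau)x+\tau u,\qquad R=300\sqrt b,\qquad \mathcal U=\{u\in\mathcal W:\|u-v\|<R\}.$$

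2. Query $w(v)$. Let $P_i$ be the degree-$p$ Taylor polynomial of $f_i$ there, and let $M_i(u)=\frac a\tau P_i(w(u))$. Keep $M_i$ if, everywhere on $\mathcal U$,
$$\|\nabla M_i\|\le2bL_0,\qquad\|\nabla^2M_i\|\le\sqrt b\,L_0/16,\qquad\nabla^2M_i\succeq-\tfrac12I. \tag{1}$$
Otherwise replace it by $M_i(u)=a\langle\nabla f_i(w(v)),u\rangle$. Set $M=\frac1n\sum_iM_i$.

3. Let $u$ be the minimizer over $\mathcal U$ of $M+\sqrt b\langle\xi,\cdot\rangle+\Psi$, where
$$\Psi(u)=-\frac{R^2}2\log\Big(1-\frac{\|u-v\|^2}{R^2}\Big).$$

4. Query $w(u)$. If $\|a\nabla\ell(w(u))-\nabla M(u)\|+\sqrt b\,\zeta>35\sqrt b$, *reject* the step and set $b_{t+1}=b/2$.

5. Otherwise *accept* it and set $b_{t+1}=2b$. With $\theta=1-\|u-v\|^2/R^2$ and $g=a\nabla\ell(w(u))+\sqrt b\,\xi'$, update
$$(A,\;x,\;v)\leftarrow\Big(A+\theta a,\;\ \frac{Ax+\theta au}{A+\theta a},\;\ \Pi(v-\theta g)\Big). \tag{2}$$

*Output:* $x$.

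Condition (1) plays the role of per-example clipping. The barrier $\Psi$ makes the damping factor $\theta$ a function of released points, so damping costs no privacy.

### 5.2 Convergence Results

We state the results in the original units.

**Theorem 5.1.** *Algorithm 1 has $\rho$-private iterates. On every dataset, with probability at least $1-\beta$, the following hold.*

*(a) The output satisfies $\ell(x)-\ell^\star\le C_p\alpha$, where $C_p$ depends only on $p$.*

*(b) Suppose that $f_1,\dots,f_n$ are $L_1$-smooth and $(\nu,H)$-Hölder. Put $q=p-1+\nu$ and $N=(HD^{q+1}/\alpha)^{2/(3q+1)}$. Then the number of oracle calls is*
$$O\Big(1+\min\Big\{\big(L_0D/\alpha\big)^2,\ N+\big(L_1D/L_0\big)^{2/3}\Big\}\Big).$$

*(c) If the bounds $L_0$ and $H$ hold at all points within distance $D$ of $\mathcal W$, the number of oracle calls is $O_p(1+N)$.*

To see where the exponent comes from, consider $T$ steps with $a\approx\tau\approx b\approx1/T$. The privacy noise moves $v$ by about $T^{-1/2}$ per step, which is also the typical movement in a non-private accelerated method. The Taylor model is used at distance $\tau R\approx T^{-3/2}$, so its weighted error is about $HT^{-1-3q/2}$. This falls below the noise once $T\gtrsim N$.

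**Remark 5.2** (No tuning). Neither privacy nor accuracy relies on a smoothness bound, and the constants in (b) are those of the actual dataset. For $p=2$, the choice $\nu=1$ gives $(L_2D^3/\alpha)^{2/7}$ and the choice $\nu=0$ gives $\sqrt{L_1D^2/\alpha}$. One run achieves the best of all these bounds.

**Remark 5.3** (Averaged derivatives suffice). Suppose that $p=2$ and every possible record is $L_1$-smooth for a known $L_1$. The check in step 2 can then be replaced by a public rule: use the quadratic models if $b^{3/2}\le L_0/(300L_1D)$, and the linear ones otherwise. This version reads only $\nabla\ell$ and $\nabla^2\ell$, as in [GHST23]. The privacy claim and parts (a) and (b) still hold, and only $\ell$ needs to be Hölder.

**Remark 5.4** (Comparison with [GHST23] and [AAK+26]). The open question in [GHST23] was posed for unaccelerated cubic Newton, whose non-private rate is $T^{-2}$. We use a different outer loop and obtain $T^{-7/2}$.

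One could instead give Gaussian-noised gradients and Hessians to the method of [AAK+26]. Hessian noise of operator norm $s$ contributes $sD^2/T^2$ to the optimal stochastic rate, and the Gaussian mechanism gives $s\approx L_1d\sqrt T/(n\sqrt\rho)$. The resulting guarantee needs $d^{1/3}(L_1D/L_0)^{2/3}$ iterations, which is worse than accelerated gradient descent in high dimension.

Private algorithms are randomized, so optimality calls for a randomized lower bound that respects $L_0$. The next proposition uses a standard chain construction [WS16, ASS19]; see also [GKNS21], and [Sup26] for essentially the same function. We prove it only to track the constants.

**Proposition 5.5.** *Let $q=p-1+\nu$, and suppose that*
$$N_-=\min\big\{L_0D/\epsilon,\ (L_1D^2/\epsilon)^{1/2},\ (HD^{q+1}/\epsilon)^{2/(3q+1)}\big\}$$
*exceeds a constant depending on $p$. Let $\mathcal W$ be a ball in dimension $d\ge N_-^4$. Any randomized algorithm, private or not, that has excess loss at most $\epsilon$ with probability $1/2$ on all $L_0$-Lipschitz, $L_1$-smooth, $(\nu,H)$-Hölder convex losses needs $\Omega_p(N_-)$ oracle calls.*

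For $q>1$, fixed regularity constants and small $\epsilon=C_p\alpha$, the third term is the minimum. Theorem 5.1 is then optimal in both excess loss and oracle complexity, up to constants depending on $p$.

## 6 Strongly Convex Functions and Logistic Regression

In this section $p=2$, every record is $L_1$-smooth, and the stated constants are known. Both algorithms read only $\nabla\ell$ and $\nabla^2\ell$. Put
$$m=\big\lceil\log_2\big(2+n\sqrt{\rho/k}\big)\big\rceil .$$

**Theorem 6.1.** *Suppose that $\ell$ is $\mu$-strongly convex and has an $L_2$-Lipschitz Hessian on $\mathcal W$. There is an algorithm with $\rho$-private iterates that, with probability at least $1-\beta$, has excess loss $O\big(L_0^2k/(\mu n^2\rho)\big)$ and makes*
$$O\big((L_2D/\mu)^{2/7}+(L_1D/L_0)^{2/3}+\log m\big)$$
*oracle calls.*

**Remark 6.2.** The excess loss bound of [GHST23] holds for sufficiently large $n$. It exceeds ours by the factor $(1+L_1D/L_0)^2(L_2^2L_0D/\mu^3)^{1/4}$, besides logarithms. The exponent $2/7$ and the doubly logarithmic dependence on accuracy in Theorem 6.1 match the deterministic non-private lower bound of [ASS19].

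A three times continuously differentiable loss is *$Q$-quasi-self-concordant* [Bac10] if
$$|\nabla^3\ell(w)[s,s,s']|\le Q\,\|s'\|\,\nabla^2\ell(w)[s,s]\qquad(w\in\mathcal W,\ s,s'\in\mathbb R^d).$$
The logistic loss with features in the unit ball has $Q=L_0=1$ and $L_1=1/4$.

**Theorem 6.3.** *Suppose that $\ell$ is $Q$-quasi-self-concordant. There is an algorithm with $\rho$-private iterates that has excess loss $O(\alpha)$ with probability at least $1-\beta$ and makes*
$$O\big((1+QD+L_1D/L_0)^{2/3}\,m^{7/3}\big)$$
*oracle calls.*

**Remark 6.4.** For logistic regression over a bounded set, this is a global guarantee whose iteration count is polylogarithmic in $n$. It assumes no lower bound on the eigenvalues of the Hessian. The dependence $D^{2/3}$ matches non-private ball acceleration [CJJ+20].

## 7 Future Directions

Our constants are large and we report no experiments, so a practical version of Algorithm 1 remains to be developed. It would need inexact subproblem solvers and subsampled Hessians. For $p\ge3$ we bound oracle calls only, and make no claim about the cost of checking (1). We also do not know whether the term $(L_1D/L_0)^{2/3}$ is necessary when only the average loss has a Lipschitz Hessian, or whether the same counts are attainable under pure differential privacy.

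## A Appendix of Section 4

### A.1 Proof of Theorem 4.1

Put $\gamma=G/\sigma$ and $\eta=\Lambda/\lambda\le1/4$. For $x\in\mathbb R^d$, let $w_J(x)$ minimize $J-\sigma\langle x,\cdot\rangle$. If $X$ is standard Gaussian, then $w_J(X)\sim P$ and $w_{J+h}(X)\sim P'$.

**Reduction to a shift of the noise.** Define $\phi(x)=\nabla h(w_J(x))/\sigma$. Strong convexity makes $w_J$ Lipschitz with constant $\sigma/\lambda$. Hence $\|\phi\|\le\gamma$, and $\phi$ is $\eta$-Lipschitz.

At the point $w_J(x)$, the convex functions $J-\sigma\langle x,\cdot\rangle$ and $J+h-\sigma\langle x+\phi(x),\cdot\rangle$ have the same one-sided directional derivatives. That point therefore minimizes both, so
$$w_{J+h}(x+\phi(x))=w_J(x). \tag{3}$$

For $t\ge0$ with $t\eta<1$, the map $F_t(x)=x+t\phi(x)$ is a bi-Lipschitz bijection of $\mathbb R^d$, by the contraction mapping theorem. Its Jacobian determinant exists and is positive almost everywhere. By change of variables, the density of $F_t^{-1}(X)$ relative to the law of $X$ is
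$$Z_t(x)=\det\big(I+t\nabla\phi(x)\big)\exp\Big(-t\langle x,\phi(x)\rangle-\frac{t^2}2\|\phi(x)\|^2\Big).$$
In particular, $\mathbb E Z_t(X)=1$. Equation (3) says that $w_{J+h}=w_J\circ F_1^{-1}$, so data processing gives
$$(\omega-1)\,\mathrm D_\omega(P'\|P)\le\log\mathbb E\,Z_1(X)^\omega .$$

**Orders with $\omega\eta\le1/2$.** We compare $Z_1^\omega$ with $Z_\omega$. Write $B=\nabla\phi(x)$ and expand both log-determinants in power series. The terms $\langle x,\phi\rangle$ and $\operatorname{tr}B$ cancel, leaving
$$\log\frac{Z_1^\omega}{Z_\omega}=\frac{\omega(\omega-1)}2\|\phi\|^2+\sum_{j\ge2}\frac{(-1)^j}j(\omega^j-\omega)\operatorname{tr}B^j .$$
We have $|\operatorname{tr}B^j|\le d\eta^j$ and $\omega^j-\omega\le(j-1)(\omega-1)\omega^{j-1}$. The series is therefore at most
$$\omega(\omega-1)\,d\eta^2\sum_{j\ge0}(\omega\eta)^j\le2\omega(\omega-1)\,d\eta^2 .$$
Since $\mathbb EZ_\omega=1$, we obtain $\mathrm D_\omega(P'\|P)\le\omega(\gamma^2/2+2d\eta^2)\le\omega(\gamma+2\eta\sqrt d)^2$.

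**Orders with $\omega\eta>1/2$.** Here we use $Z_1(x)\le\exp(d\eta+\gamma\|x\|)$ and the Gaussian concentration bound $\mathbb Ee^{s\|X\|}\le e^{s\sqrt d+s^2/2}$. Since $1<2\omega\eta$,
$$\log\mathbb EZ_1^\omega\le\omega d\eta+\omega\gamma\sqrt d+\frac{\omega^2\gamma^2}2\le\frac{\omega^2}2\big(\gamma+2\eta\sqrt d\big)^2 .$$
In this case $\omega>2$, so $\omega^2/2\le\omega(\omega-1)$, which gives the claim.

The bound on $\mathrm D_\omega(P\|P')$ follows by replacing $(J,h)$ with $(J+h,-h)$. ∎

## B Appendix of Section 5

### B.1 Two Lemmas

Define the potential $\Phi=A(\ell(x)-\ell^\star)+\frac12\|v-w^\star\|^2$.

**Lemma B.1.** *Let $x,v\in\mathcal W$, $A\ge0$, $a>0$, $\theta\in(0,1]$ and $g,h\in\mathbb R^d$. Put $u=\Pi(v-\theta h)$ and $w=(Ax+au)/(A+a)$. The potential $\Phi'$ after update (2) satisfies*
$$\Phi'+\tfrac12\|u-v\|^2\le\Phi+\tfrac12\|g-h\|^2-\theta\langle g-a\nabla\ell(w),\,u-w^\star\rangle .$$

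*Proof.* Let $(A',x',v')$ be the new state. Lower bounding $\ell(x)$ and $\ell^\star$ by the tangent plane at $w$ gives
$$(A+a)(\ell(w)-\ell^\star)\le A(\ell(x)-\ell^\star)+a\langle\nabla\ell(w),u-w^\star\rangle .$$
Since $A'x'=(1-\theta)Ax+\theta(A+a)w$, convexity yields
$$A'(\ell(x')-\ell^\star)\le A(\ell(x)-\ell^\star)+\theta a\langle\nabla\ell(w),u-w^\star\rangle .$$
The optimality conditions of the two projections, and Young's inequality, give
$$
\begin{aligned}
2\theta\langle g,v'-w^\star\rangle&\le\|v-w^\star\|^2-\|v'-w^\star\|^2-\|v'-v\|^2,\\
2\theta\langle h,u-v'\rangle&\le\|v-v'\|^2-\|u-v'\|^2-\|u-v\|^2,\\
2\theta\langle g-h,u-v'\rangle&\le\|g-h\|^2+\|u-v'\|^2 .
\end{aligned}
$$
The left sides sum to $2\theta\langle g,u-w^\star\rangle$. Adding half of these three inequalities to the preceding one proves the lemma. ∎

**Lemma B.2.** *Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,\sigma^2I)$ vectors of dimension at most $d$, with $\sigma=16/\sqrt k$. Let the scalars $c_j\in[0,1]$ and the vectors $r_j$ be determined before $\xi_j$ is drawn, with $\sum c_j\le3$ and $\sum\|r_j\|^2\le1$. With probability at least $1-\beta/2$,*
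$$\sum_jc_j\|\xi_j\|^2\le1536\qquad\text{and}\qquad\sum_j\langle r_j,\xi_j\rangle\le23 .$$

*Proof.* Conditionally on the past, $\mathbb E\exp(c_j\|\xi_j\|^2/4\sigma^2)\le(1-c_j/2)^{-d/2}\le e^{c_jd/2}$. Apply Markov's inequality to the resulting supermartingale. Except with probability $\beta/4$, the first sum is at most $4\sigma^2(3d/2+\log(4/\beta))\le6\sigma^2k=1536$.

The second sum is $\sigma^2$-sub-Gaussian. Except with probability $\beta/4$, it is at most $\sigma\sqrt{2\log(4/\beta)}\le16\sqrt2$. ∎

### B.2 Proof of Theorem 5.1

We work in the units $D=\alpha=1$, so that $L_0/n=\sqrt{\rho/k}$.

**Weights.** The equation in step 1 has a unique solution, because $a\tau^p$ increases from $0$ to $\infty$ with $a$. It can be written as $a=b(A+a)^{p/(p+1)}$. Consequently,
$$(A+a)^{\frac1{p+1}}\le A^{\frac1{p+1}}+b,\qquad(A+\theta a)^{\frac1{p+1}}\ge A^{\frac1{p+1}}+\frac{\theta b}{p+1}. \tag{4}$$
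The first inequality follows by dividing $A+a$ by $(A+a)^{p/(p+1)}$, and the second by the mean value theorem.

The first inequality and $\sum b_t\le1$ give $A+a\le1$ in every iteration. Since $\tau^{p+1}(A+a)=b^{p+1}$, we get $\tau\ge b$. Therefore
$$a\tau^j\le b^{j+1}\qquad\text{for every real }j\in[0,p]. \tag{5}$$

**Privacy.** By (5) we have $a\le b$, so the linear replacement models also satisfy (1). Condition on the earlier releases, which determine $(A,x,v,b)$. An iteration makes at most three new releases.

- *The point $u$.* The barrier $\Psi$ is $1$-strongly convex, so $M+\Psi$ is $\frac12$-strongly convex on $\mathcal U$ for every dataset. Theorem 4.1 applies with $\lambda=\frac12$, $G=4b\sqrt{\rho/k}$, $\Lambda=\frac18\sqrt{b\rho/k}$ and noise scale $16\sqrt{b/k}$. The cost is at most $(\frac14+\frac12)^2b\rho$.
- *The test in step 4.* Its statistic has sensitivity at most $6bL_0/n$, so it costs $\frac{36}{512}b\rho$.
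- *The vector $g$.* It has sensitivity at most $2bL_0/n$, so it costs $\frac4{512}b\rho$.

The total is less than $b\rho$, and $\sum b_t\le1$. By adaptive composition the transcript is $\rho$-zCDP. It determines all query points and the output.

**Small steps are rarely rejected.** Call $b$ *safe* if, in every iteration with $b_t=b$,
$$\|a\nabla\ell(w(u))-\nabla M(u)\|\le3\sqrt b\qquad\text{for all }u\in\mathcal U .$$
The left side is always at most $3bL_0$, so $b$ is safe when $\sqrt b\,L_0\le1$.

Now suppose that $\sqrt b\,L_0>1$, and put $\delta=300^qHb^{(3q+1)/2}$. On $\mathcal U$ we have $\|w(u)-w(v)\|\le\tau R$. By Taylor's theorem and (5), the models before any replacement satisfy
$$
\begin{aligned}
\|a\nabla f_i(w(u))-\nabla M_i(u)\|&\le aH(\tau R)^q\le\delta\sqrt b,\\
\|a\tau\nabla^2f_i(w(u))-\nabla^2M_i(u)\|&\le a\tau H(\tau R)^{q-1}\le\delta .
\end{aligned}
\tag{6}
$$
Assume that $\delta\le1/32$ and $b^{3/2}\le L_0/(32L_1)$. Then
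$$\|\nabla M_i\|\le bL_0+\sqrt b\le2bL_0,\qquad\|\nabla^2M_i\|\le b^2L_1+\tfrac1{32}\le\sqrt b\,L_0/16,$$
and $\nabla^2M_i\succeq-\frac1{32}I$ by convexity of $f_i$. Thus no model is replaced, and (6) shows that $b$ is safe.

Hence every $b\le1/N_*$ is safe, for some integer $N_*\ge16$ with
$$N_*=O\big(1+\min\{L_0^2,\ N+(L_1/L_0)^{2/3}\}\big).$$
A safe step is rejected only if $\zeta>32$, which has conditional probability at most $e^{-2k}$.

**Part (b).** Call a step *small* if $b_t\le1/N_*$. At most $N_*$ steps are not small.

The sequence $b_t$ starts above $1/N_*$ and moves by factors of two. So each accepted small step, from $b$ to $2b$, can be matched to a distinct earlier rejection, from $2b$ to $b$. If $X$ of the first $j$ small steps are rejected, it follows that $j-X\le X+N_*$. For $j>2N_*$ this forces $X>j/4$.

A union bound over the set of rejected steps shows that, for $j>2N_*$, the probability of making $j$ small steps is at most
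$$2^je^{-2kj/4}=(16e^{-2k})^{j/4}\le(\beta/4)^{j/4}.$$
The algorithm therefore stops almost surely. With probability at least $1-\beta/4$, it stops within $3N_*$ iterations of two oracle calls each.

**Part (a).** Consider an accepted step, and put $h=\nabla M(u)+\sqrt b\,\xi$. Since $\nabla\Psi(u)=(u-v)/\theta$ and the trust region is open, the optimality condition in step 3 is $u=\Pi(v-\theta h)$. Acceptance gives
$$\tfrac12\|g-h\|^2\le\tfrac b2\big(35+|\zeta|+\|\xi\|+\|\xi'\|\big)^2\le2b\big(35^2+\zeta^2+\|\xi\|^2+\|\xi'\|^2\big).$$
The last term in Lemma B.1 is $-\theta\sqrt b\langle\xi',u-w^\star\rangle$. The noise $\xi'$ is independent of $u$, $\theta$ and the decision to accept.

Sum Lemma B.1 over the accepted steps and apply Lemma B.2. With probability at least $1-\beta/2$, the final state satisfies
$$A(\ell(x)-\ell^\star)+\frac12\sum_{\text{accepted}}\|u-v\|^2\le\frac12+2(1225+1536)+23\le5600. \tag{7}$$

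It remains to bound $A$ from below. Let $T$ be the last iteration, and let $B_+$ and $B_-$ be the sums of $b_t$ over accepted and rejected steps. Telescoping gives $b_{T+1}=\frac18+B_+-\frac12B_-$. By the stopping rule,
$$1<B_++B_-+2b_{T+1}=3B_++\tfrac14,$$
so $B_+>1/4$. Since $\theta b=b-\|u-v\|^2/300^2$, inequality (7) gives
$$\sum_{\text{accepted}}\theta b\ge\frac14-\frac{11200}{90000}\ge\frac18 .$$
By (4), $A\ge(8(p+1))^{-(p+1)}$. Now (7) proves (a).

**Part (c).** Fix $w\in\mathcal W$, a unit vector $e$, and $r=\min\{1,(L_0/H)^{1/q}\}$. Let $P$ be the degree-$p$ Taylor polynomial of $f_i$ at $w$. The polynomial $s\mapsto\langle\nabla P(w+se),e\rangle$ has degree less than $p$ and is bounded by $L_0+Hr^q\le2L_0$ on $[-r,r]$. Bernstein's inequality bounds its derivative at $0$ by $2pL_0/r$. We may therefore take
$$L_1/L_0\le2p\max\{1,(H/L_0)^{1/q}\}.$$
If $N\le L_0^2$, then $H/L_0\le N^{3q/2}$, so $(L_1/L_0)^{2/3}=O_p(1+N)$. If $N>L_0^2$, the first term of the minimum in (b) is already less than $N$. ∎

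**The variant in Remark 5.3.** When $b^{3/2}\le L_0/(300L_1)$, the quadratic models are convex and satisfy $\|\nabla^2M_i\|\le b^2L_1$ and $\|\nabla M_i\|\le bL_0+b^2L_1R$. These bounds imply (1). Applying the first line of (6) to $\ell$ shows that small steps are safe. The rest of the proof is unchanged.

### B.3 Proof of Proposition 5.5

Mollify $s\mapsto\max\{s-2,0\}$ to obtain a smooth convex function $\psi\ge0$ that vanishes on $(-\infty,1]$, satisfies $\psi(s)\ge s-2$ and $0\le\psi'\le1$, and has bounded derivatives of every positive order. For uniformly random orthonormal vectors $e_1,\dots,e_r$, define
$$F(x)=\sum_{i=1}^r\psi(x_{i-1}-x_i),\qquad x_0=r,\quad x_i=\langle e_i,x\rangle,\qquad\|x\|\le r^{3/2}.$$
The point $\sum_i(r-i)e_i$ is feasible and has value $0$. Also, $\|\nabla F\|\le2\sqrt r$ and $\|\nabla^jF\|\le2^j\|\psi^{(j)}\|_\infty$ for $j\ge2$.

Consider an algorithm that makes $T\le r/4-1$ calls, and treat its output as query $T+1$. Simulate it by answering query $t$ with the first $t$ summands of $F$. Query $t$ then depends only on $e_1,\dots,e_{t-1}$ and the algorithm's coins.

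By concentration on the sphere, except with probability $2r^2e^{-(d-r)/(8r^3)}$, every query $t$ has $|x_i|<1/2$ for all $i\ge t$. This probability is less than $1/2$ when $d\ge r^4$ and $r$ is large. On the good event the omitted summands vanish near each query, so the simulation agrees with the true run. The output then satisfies
$$F(x)\ge\sum_{i=1}^{T+1}(x_{i-1}-x_i-2)\ge r-\tfrac12-2(T+1)\ge r/4 .$$

Give every record the loss $f(w)=\frac{8\epsilon}rF(2r^{3/2}w/D)$. The excess loss on the good event is at least $2\epsilon$. The Lipschitz, smoothness and Hölder constants of $f$ are $O(\epsilon r/D)$, $O(\epsilon r^2/D^2)$ and $O_p(\epsilon r^{(3q+1)/2}/D^{q+1})$. They meet the required bounds for $r=\lfloor c_pN_-\rfloor$ with $c_p\le1$ small enough. ∎

## C Appendix of Section 6

### C.1 Proof of Theorem 6.1

We restart the variant in Remark 5.3. Let $C\ge1$ be its constant in Theorem 5.1(a). Put $\gamma=L_0\sqrt k/(n\sqrt\rho)$ and $D_i=2^{-i}D$, and let $I$ be the largest integer with $D_I\ge64C\gamma/\mu$.

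If $I\le0$, then $D<128C\gamma/\mu$. A single run has excess loss $C\gamma D=O(\gamma^2/\mu)$, and it has the claimed cost because $\alpha=\gamma D=\Omega(\mu D^2)$. Assume from now on that $I\ge1$. Strong convexity and the Lipschitz bound give $\mu D\le2L_0$, so $I\le m$.

**Stages.** Start at any $c_0\in\mathcal W$. Stage $i=0,\dots,I-1$ runs the algorithm on
$$\mathcal W_i=\{w\in\mathcal W:\|w-c_i\|\le D_i\}$$
and returns $c_{i+1}$. It uses Lipschitz bound $2L_0$ and diameter bound $2D_i$. With $j=I-i$, its other parameters are
$$\beta_i=2^{-j}\beta,\qquad k_i=k+j\log2\le2^jk,\qquad\rho_i=4^{-j}\rho\,k_i/k\le2^{-j}\rho .$$
The budgets sum to at most $\rho$, and the failure probabilities to at most $\beta$. The accuracy parameter of the stage is $\alpha_i=4\gamma D_i^2/D_I$, so
$$\mu D_i^2/32\le C\alpha_i\le\mu D_i^2/16 .$$

Put $\eta_i=64L_2D_i/\mu$. Call stage $i$ *late* if $\eta_i\le1/2$ and $2L_1D_i\le L_0$, and *early* otherwise. Early stages run on the true losses. Each costs $O\big((L_2D_i/\mu)^{2/7}+(L_1D_i/L_0)^{2/3}\big)$ calls, and these costs form geometric series.

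**Late stages.** These run on the second-order Taylor polynomials $\tilde f$ of the losses at an anchor $c_s$ with $s\le i$. The first late stage sets $s=i$. A later stage keeps the anchor if $\eta_s^2\le\eta_i$, and otherwise resets $s=i$. Only a new anchor needs an oracle call.

Each reset at least squares $\eta_s$. So the $r$-th anchor, unless it is the last, serves at least $2^{r-1}$ stages. There are therefore $O(\log m)$ anchors.

Every point of $\mathcal W_i$ is within $D_s+\dots+D_i\le2D_s$ of $c_s$. Hence each $\tilde f$ is convex, $L_1$-smooth and $2L_0$-Lipschitz on $\mathcal W_i$, whatever the earlier outputs were. This justifies the privacy of the late stages.

The average $\tilde\ell$ of the polynomials satisfies $\|\nabla\ell-\nabla\tilde\ell\|\le2L_2D_s^2\le\mu D_i/32$ on $\mathcal W_i$. Thus $\ell-\tilde\ell$ varies by at most $\mu D_i^2/16$ on that set.

**Accuracy.** Suppose that $w^\star\in\mathcal W_i$ and stage $i$ succeeds. Whether the stage is early or late, $\ell(c_{i+1})-\ell^\star\le\mu D_i^2/8$. Strong convexity then gives $\|c_{i+1}-w^\star\|\le D_{i+1}$. By induction, the final excess loss is at most $\mu D_I^2/2=O(\gamma^2/\mu)$. ∎

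### C.2 Proof of Theorem 6.3

We use the following estimate, as in [Doi25]. If $w,w+s\in\mathcal W$ and $Q\|s\|\le1$, then
$$\|\nabla\ell(w+s)-\nabla\ell(w)-\nabla^2\ell(w)s\|\le Q\,\nabla^2\ell(w)[s,s]. \tag{8}$$
Indeed, Grönwall's inequality gives $\nabla^2\ell(w+ts)[s,s]\le e^t\,\nabla^2\ell(w)[s,s]$ for $t\in[0,1]$. Taylor's formula and $\int_0^1(1-t)e^t\,dt<1$ then give (8).

We first construct an *epoch*. This is a $\rho$-zCDP procedure that, with probability at least $1-\beta$, reduces an excess loss of at most $8C_1\alpha$ to at most $2C_1\alpha$. Here $C_1\ge1$ is an absolute constant fixed below. The construction only needs $2^m\ge L_0D/\alpha$. We use the units $D=\alpha=1$ and $\sigma=16/\sqrt k$.

**The epoch.** Start from the given $x$, with $v=x$ and $A=1/8$. Perform $T$ iterations with
$$a=b=1/T,\qquad\tau=\frac a{A+a}\le8b,\qquad R^2=32C_1b .$$
Define $w(\cdot)$, $\mathcal U$ and $\Psi$ as in Algorithm 1. Choose $T=O\big((1+Q+\sqrt m\,L_1/L_0)^{2/3}\big)$ large enough that
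$$2\tau R\le\min\Big\{\frac1{4Q},\frac{L_0}{L_1}\Big\},\qquad a\tau L_1\le\frac{\sqrt b\,L_0}{16\sqrt m}. \tag{9}$$

In each iteration, set $u^0=v$. For $j=1,\dots,m$, query $w(u^{j-1})$, and let $M^j$ be the second-order Taylor polynomial of $u\mapsto\frac a\tau\ell(w(u))$ at $u^{j-1}$. Release
$$u^j=\arg\min_{\mathcal U}\ \big\{M^j+\Psi+\langle\chi_j,\cdot\rangle\big\},\qquad\chi_j=2^{m-j}\sqrt b\,\xi_j,\quad\xi_j\sim\mathcal N(0,\sigma^2I_d).$$
Then query $w(u^m)$ and apply update (2) with $u=u^m$, taking $\theta$ and $g$ as in Algorithm 1. There is no acceptance test.

**Privacy.** By (9), the model of each record is convex, has gradient norm at most $2bL_0$ on $\mathcal U$, and has Hessian norm at most $\sqrt b\,L_0/(16\sqrt m)$. By Theorem 4.1 with $\lambda=1$, the inner steps together cost at most
$$\sum_{j=1}^m\Big(\frac{2^{j-m}}4+\frac1{4\sqrt m}\Big)^2b\rho\le\Big(\frac16+\frac18\Big)b\rho .$$
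Releasing $g$ costs $b\rho/128$. The epoch is therefore $\rho$-zCDP.

**Convergence of the inner steps.** Put $h^0=0$ and $h^j=\nabla M^j(u^j)+\chi_j$. For every $j\ge0$, the vector $-h^j$ is a subgradient at $u^j$ of $\Psi$ restricted to $\mathcal U$. Define
$$e_j=\|a\nabla\ell(w(u^j))-h^j\|,\qquad s=w(u^j)-w(u^{j-1}),\qquad B=\nabla^2\ell(w(u^{j-1})).$$
Then $h^j=a\nabla\ell(w(u^{j-1}))+aBs+\chi_j$. Monotonicity of subgradients gives $\langle h^j-h^{j-1},s\rangle\le0$, and hence
$$a\langle Bs,s\rangle\le(e_{j-1}+\|\chi_j\|)\,\|s\| .$$
By (8) and $Q\|s\|\le1/4$,
$$e_j\le aQ\langle Bs,s\rangle+\|\chi_j\|\le\tfrac14e_{j-1}+\tfrac54\|\chi_j\| .$$
Since $e_0\le bL_0\le2^mb$, unrolling the recursion gives $e_m\le b+\frac54\sqrt b\sum_j2^{j-m}\|\xi_j\|$. By Cauchy–Schwarz,
$$\|g-h^m\|^2\le10\,b\Big(1+\|\xi'\|^2+\sum_{j=1}^m2^{j-m}\|\xi_j\|^2\Big).$$

**Progress in one epoch.** We have $u^m=\Pi(v-\theta h^m)$, so Lemma B.1 applies. Over the epoch, the weights $b$ and $2^{j-m}b$ sum to at most $3$, so Lemma B.2 applies as well. Fix $C_1=\frac12+5(1+1536)+23$. If the initial excess loss is at most $8C_1$, then with probability at least $1-\beta$,
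$$A(\ell(x)-\ell^\star)+\tfrac12\sum\|u^m-v\|^2\le\tfrac18\cdot8C_1+C_1=2C_1 .$$
The final weight is $A=\frac98-\sum\|u^m-v\|^2/(32C_1)\ge1$. The final excess loss is thus at most $2C_1$, as required.

**Combining epochs.** Return to the original units. For $j=m,m-1,\dots,1$, run an epoch with
$$\beta_j=2^{-j}\beta,\qquad k_j=k+j\log2,\qquad\rho_j=16^{-j}\rho\,k_j/k\le2^{-j}\rho .$$
Its accuracy parameter is $\alpha_j=4^j\alpha$.

The initial excess loss is at most $L_0D\le8C_1\alpha_m$. Since $2C_1\alpha_j=8C_1\alpha_{j-1}$, each epoch establishes the hypothesis of the next. The final excess loss is at most $8C_1\alpha$. The budgets sum to at most $\rho$ and the failure probabilities to at most $\beta$. The number of oracle calls is
$$mT(m+1)=O\big((1+QD+L_1D/L_0)^{2/3}\,m^{7/3}\big).\qquad∎$$
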